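\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Rb}{\overline{\mathbb R}}
\newcommand{\M}{\mathcal M}
\newcommand{\NN}{\mathfrak N}
\newcommand{\Rid}{\mathcal R}
\newcommand{\cl}[1]{\mathfrak{cl}[#1]}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fin}{Fin}
\DeclareMathOperator{\sgn}{sgn}

\title{Universal Approximation by Topological Neural Networks\\ with Unbounded Test Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

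\begin{document}
\maketitle

\begin{abstract}
The universal approximation theorem of Kouritzin and Richard for topological neural networks is uniform over the whole input space, but it requires bounded test functions. It is extended here to arbitrary test functions and to every activation with two distinct asymptotes, such as a sigmoid or the ReLU. Two hidden layers approximate all functions that are uniformly continuous for a natural uniformity. One hidden layer does so when a simple geometric obstruction, an infinite strip, is absent. If the test functions have convex range, as they do for distributional neural networks, then this condition is also necessary, and we determine both the closure of the networks with one hidden layer and their exact approximation error. Membership in the closure is decided by probability measures with two atoms for sigmoids and with three atoms for the ReLU. Neither number can be lowered. As a consequence, we find exactly when one ReLU layer approximates more bounded functions than one sigmoid layer.
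\end{abstract}

\section{Introduction}

The input of a neural network may be a path, a set or a probability distribution. Kouritzin and Richard \cite{KR} treat all of these by passing a point of a topological space through finitely many test functions and then through an ordinary network. Their approximation theorem holds uniformly on the whole space. Ismailov \cite{Is26} allows arbitrary continuous test functions, but approximates uniformly on compact sets, as the classical theorems \cite{Cy,Ho} do. Cuchiero, Schmocker and Teichmann \cite{CST} approximate on the whole space after dividing the error by a weight that grows at infinity. The aim of this paper is to keep the unweighted error on the whole space while placing no restriction on the test functions.

\begin{definition}[Topological Neural Network, \cite{KR}]
Let $X$ be a topological space, $\M\subset C(X)$, and $\mathcal F_n\subset C(\R^n)$ for $n\in\mathbb N$. The \emph{topological neural networks} with \emph{test functions} $\M$ and \emph{output networks} $\{\mathcal F_n\}$ are the members of
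\[
\NN(\M,\{\mathcal F_n\})\doteq\{F(g_1,\dots,g_n): n\in\mathbb N,\ F\in\mathcal F_n,\ g_1,\dots,g_n\in\M\}.
\]
\end{definition}

Write $\mathfrak S_\M$ for the coarsest uniformity making the members of $\M$ uniformly continuous. The main approximation result of \cite{KR} is the following.

\begin{theorem}[Kouritzin and Richard]\label{thm:KR}
Suppose $\M$ consists of bounded continuous functions that separate and strongly separate points, and each $\mathcal F_n$ is uniformly dense on compact subsets of $\R^n$. Then $\NN(\M,\{\mathcal F_n\})$ is a uniformly dense subset of the space $C_U(X,\mathfrak S_\M)$ of uniformly continuous functions.
\end{theorem}

Boundedness excludes several of the natural test functions. The belief state of a particle filter on $\R$ is summarized by its moments or, as in \cite{Ma}, by values of its moment generating function. A path can be summarized by its distances to some reference paths. None of these quantities is bounded. Once boundedness is dropped, density on compact sets no longer determines the closure, and both the activation and the depth matter.

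The closest work on this point concerns $X=\R^n$ with the coordinates as test functions. Following early results of Ito \cite{Ito}, van Nuland \cite{vN} showed that one hidden layer approximates $C_0(\R^n)$ uniformly. For bounded activations with distinct limits at $\pm\infty$, he identified the closure of the networks with two or more hidden layers, and he proved that one hidden layer gives a smaller closure when $n\ge2$. So Theorem \ref{thm:KR}, in which one hidden layer always suffices, cannot extend to all test functions unchanged.

Our contributions are as follows. We extend Theorem \ref{thm:KR} to all test functions when there are at least two hidden layers. We give a condition on the test functions under which one hidden layer still suffices, and prove that it is necessary whenever their range is convex. For every family with convex range, finite or infinite, we then describe what one hidden layer approximates and compute its error. The statement about two hidden layers is a short step from \cite{KR,vN}, and the substance of the paper concerns one hidden layer. Neither our condition nor the difference that we find between sigmoids and the ReLU can be seen on $\R^n$, $n\geq 2$, where the condition always fails and the only bounded affine functions are constants.

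We use several existing ideas. For $X=\R^n$, our compactification is the astral space of Dud\'ik, Schapire and Telgarsky \cite{DST}, and the directions and the operation $\oplus$ of Section \ref{sec:bg} adapt their dominant directions and leftward addition. Computing an error from finite configurations with matching projections goes back to Golomb's formula for sums of functions of single coordinates on a compact product; see \cite{Is07} for its proof and history. Here the projections are all linear combinations of test functions, and the configurations lie at infinity. Lemma \ref{lem:CW} combines the Cram\'er--Wold device with the classical injectivity of the hemispherical transform on odd measures.

Section \ref{sec:main} states the results and gives examples. Section \ref{sec:bg} develops the compactification and a finite graph that describes measures on it. Section \ref{sec:proofs} contains the proofs of the approximation theorems.

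\subsection{Notation List}

\begin{description}
\item[$\Rb$] The compact interval $[-\infty,\infty]$.
\item[$\|f\|$, $\dist$, $\cl{\cdot}$] Supremum norm on $X$ (possibly infinite), and the associated distance and closure. For a measure, $\|\mu\|$ is the total variation.
\item[$V$, $V_b$] The span of $\M\cup\{1\}$, and its bounded members.
\item[$U_+$, $U^\flat$] The nonnegative members of a subspace $U\subset V$, and their span.
\item[$I(U)$] The subspace $\{v\in V: u\le v\le u' \text{ for some } u,u'\in U\}$. Note that $I(\R1)=V_b$.
\item[$\mathcal P_m(Y)$] Convex combinations of $m$ Dirac measures on $Y$, not necessarily distinct.
\item[$f^*$] The map $P\mapsto\int f\,dP$.
\item[$S$, $S_U$] The compactification of Section \ref{sec:comp}, and its restriction to $I(U)$.
\end{description}

\section{Motivation, Main Results and Examples}\label{sec:main}

Throughout, $X$ is a nonempty topological space and $\M\subset C(X)$ is arbitrary.

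\begin{definition}[Activation]
An \emph{activation} is a continuous $\sigma\colon\R\to\R$ with two distinct asymptotes:
\[
\sigma(t)-(a_\pm t+c_\pm)\to0\ \text{ as } t\to\pm\infty,\qquad (a_+,c_+)\ne(a_-,c_-).
\]
It is of \emph{sigmoid type} if $a_+=a_-$ and of \emph{rectifier type} otherwise. We put $\sigma_\infty(t)\doteq a_+\max(t,0)+a_-\min(t,0)$.
\end{definition}

The logistic function and $\tanh$ are of sigmoid type. The ReLU, leaky ReLU, softplus, ELU, GELU and SiLU are of rectifier type. The topological neural networks whose output networks have $L$ hidden layers form the space $\NN^L_\sigma$ given by
\[
\NN^0_\sigma\doteq V,\qquad \NN^L_\sigma\doteq\spn\big(\{1\}\cup\{\sigma\circ g: g\in\NN^{L-1}_\sigma\}\big).
\]
The same formulas define $\NN^L_{\sigma_\infty}$. Its members are piecewise linear in the test functions, and they are constant if $\sigma$ is bounded and $L\geq1$.

For finite $A\subset V$ let $d_A(x,y)\doteq\max_{v\in A}|\tanh v(x)-\tanh v(y)|$. These pseudometrics generate the uniformity $\mathfrak S_{\tanh V}$, and we write $C_U\doteq C_U(X,\mathfrak S_{\tanh V})$. The members of $C_U$ are the bounded functions $f$ for which
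\[
\omega(f)\doteq\inf_{A,\ \eta>0}\ \sup\big\{\tfrac12|f(x)-f(y)|: d_A(x,y)<\eta\big\}
\]
vanishes.

\begin{definition}[Strip-Free, Convex Range]
$\M$ is \emph{strip-free} if there are no $v,w\in V$ for which the convex hull of $(v,w)(X)$ contains $\R\times[0,1]$. It has \emph{convex range} if $(g_1,\dots,g_n)(X)$ is convex for all $n$ and all $g_1,\dots,g_n\in\M$.
\end{definition}

Convex range passes from $\M$ to $V$. If each member of $V$ is bounded above or bounded below, then $\M$ is strip-free. Our first result has no hypothesis on $X$.

\begin{theorem}\label{thm:A}
Let $\sigma$ be an activation. Suppose $L\ge2$, or suppose $L=1$ and $\M$ is strip-free. Then
\[
\cl{\NN^L_\sigma}=\NN^L_{\sigma_\infty}+C_U,
\]
and $\dist(f,\NN^L_\sigma)=\omega(f)$ for every bounded $f\colon X\to\R$. In particular, the bounded uniform limits of networks are exactly the members of $C_U$.
\end{theorem}

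\begin{remark}
Theorem \ref{thm:A} contains Theorem \ref{thm:KR}. A family $\M$ of bounded functions is strip-free and has $\mathfrak S_{\tanh V}=\mathfrak S_\M$. Its finite subfamilies have bounded range, so the closure of $\NN(\M,\{\mathcal F_n\})$ is the same for all $\mathcal F_n\subset C(\R^n)$ that are dense on compact sets. It therefore equals $\cl{\NN^1_{\tanh}}=C_U(X,\mathfrak S_\M)$.
\end{remark}

\begin{example}
Let $(X,\rho)$ be any metric space, for instance a space of paths, and let $\M$ consist of functions $\rho(\cdot,y)$. Any two of these differ by a bounded function, so each member of $V$ is bounded on at least one side. Hence one hidden layer suffices, and $\rho$ need not be truncated. $\square$
\end{example}

For convex ranges the strip is the only obstruction, and it is as severe as possible.

\begin{theorem}\label{thm:B}
Suppose $\M$ has convex range and is not strip-free. Then there is an $f\in C_U$ with $\dist(f,\NN^1_\sigma)=\|f\|=1$ for every activation $\sigma$.
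\end{theorem}

\begin{example}
Take the coordinates as test functions. No affine image of the quadrant $[0,\infty)^2$ contains a strip, so one hidden layer suffices there. The image of the octant $[0,\infty)^3$ under $(x_1-x_2,x_3)$ contains $\R\times[0,1]$, so two hidden layers are needed there. $\square$
\end{example}

It remains to say what one hidden layer does approximate when there is a strip. For $B=\R1$ or $B=V_b$, let
\[
\Rid_B\doteq\spn\{b\cdot(\varphi\circ v): b\in B,\ v\in V,\ \varphi\in C(\Rb)\},\qquad \Rid\doteq\Rid_{\R1}.
\]
For bounded $f$ and $m\in\mathbb N$, define
\[
\Delta^B_m(f)\doteq\inf_{\mathcal G,\ \eta>0}\ \sup\Big\{\tfrac12|f^*(P)-f^*(Q)|: P,Q\in\mathcal P_m(X),\ \max_{g\in\mathcal G}|g^*(P)-g^*(Q)|<\eta\Big\},
\]
where $\mathcal G$ runs over the finite subsets of $\Rid_B$. Thus $\Delta_m^B(f)=0$ says that $f^*$ is uniformly continuous on $\mathcal P_m(X)$ for the uniformity generated by the maps $g^*$, $g\in\Rid_B$. Since $\tanh V\subset\Rid_B\subset C_U$, we have $\omega=\Delta_1^B\le\Delta_2^B\le\cdots$. The following is our main result.

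\begin{theorem}\label{thm:C}
Suppose $\M$ has convex range and $\sigma$ is an activation. Put $(B,k)=(\R1,2)$ if $\sigma$ is of sigmoid type and $(B,k)=(V_b,3)$ if it is of rectifier type. Then
\[
\cl{\NN^1_\sigma}=\NN^1_{\sigma_\infty}+\{f \text{ bounded}:\Delta^B_k(f)=0\},
\]
and the second summand is the set of all bounded members of $\cl{\NN^1_\sigma}$. Moreover,
\[
\dist(f,\NN^1_\sigma)=\sup_{m\in\mathbb N}\Delta^B_m(f)\qquad\text{for every } f\in C_U.
\]
\end{theorem}

The value of $k$ does not depend on the number of test functions. Section \ref{sec:sharp} shows that it cannot be lowered in either case, and that without convexity no fixed number of atoms works.

\begin{corollary}\label{cor:D}
Suppose $\M$ has convex range. Every bounded member of $\cl{\NN^1_{\tanh}}$ lies in $\cl{\NN^1_{\mathrm{ReLU}}}$. The converse fails if and only if $V$ contains both a nonconstant bounded function $b$ and a function $v$ that is unbounded above and below. In that case
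\[
\dist(b\tanh v,\NN^1_{\mathrm{ReLU}})=0,\qquad \dist(b\tanh v,\NN^1_{\tanh})=\tfrac12(\sup b-\inf b).
\]
The same holds with any activations of the two types.
\end{corollary}

We now turn to the distributional neural networks of \cite{KR}. Let $E$ be a nonempty topological space, let $\mathcal D\subset C(E)$ be arbitrary, and let $g_0\in C((0,\infty))$ be bounded and nonconstant. Let $X$ be the set of nonzero finite positive Borel measures on $E$ that integrate every member of $\mathcal D$. The test functions are
\begin{equation}\label{eq:DNN}
\mu\mapsto g_0(\mu(E))\qquad\text{and}\qquad \mu\mapsto\int_E g\,\frac{d\mu}{\mu(E)}\quad(g\in\mathcal D),
\end{equation}
and $X$ carries the topology they generate.

\begin{theorem}\label{thm:E}
The test functions \eqref{eq:DNN} have convex range, so Theorem \ref{thm:C} applies to them. They are strip-free if and only if every member of $\spn\mathcal D$ is bounded above or bounded below. In that case one hidden layer, with any activation, approximates all of $C_U$. Otherwise the bounded members of
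\[
\cl{\NN^1_{\tanh}},\qquad \cl{\NN^1_{\mathrm{ReLU}}},\qquad \cl{\NN^2_{\tanh}}
\]
form three strictly increasing spaces, the last of which is $C_U$.
\end{theorem}

\begin{example}
Let $\mathcal D$ be the monomials. On $E=[0,\infty)$ every polynomial is bounded on one side, so one hidden layer on the moments suffices. On $E=\R$ it does not. For instance, take $g_0=\arctan$ and let $f(\mu)$ be $\arctan(\mu(\R))$ times the hyperbolic tangent of the mean of $\mu/\mu(\R)$. Then $f$ is a uniform limit of networks with one ReLU layer, while its distance from the networks with one sigmoid layer is exactly $\pi/4$, however many moments and neurons are used. $\square$
\end{example}

\begin{example}
Let $E=\R$ and $\mathcal D=\{e^{tx}:t\in T\}$, so that the network reads the moment generating function on $T\subset\R$. If $T\subset[0,\infty)$, every member of $\spn\mathcal D$ has a finite limit at $-\infty$ and a limit in $\Rb$ at $+\infty$, and one hidden layer suffices. By symmetry it also suffices if $T\subset(-\infty,0]$. If $T$ contains numbers $s<0<t$, then $e^{tx}-e^{sx}$ is unbounded on both sides, and two hidden layers are needed. $\square$
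\end{example}

\section{Background on Spaces}\label{sec:bg}

In this section and the next, $B$ is $\R1$ or $V_b$. The letters $U,U',W$ denote finite-dimensional subspaces of $V$ that contain the constants. A linear functional on a subspace of $V$ is \emph{positive} if it is nonnegative on nonnegative functions.

\subsection{The Compactification}\label{sec:comp}

Identify $x\in X$ with the evaluation $v\mapsto v(x)$, and let $S$ be the closure of the evaluations in the compact space $\Rb^V$. Each $p\in S$ satisfies $p(av+c)=ap(v)+c$, with $0\cdot\infty=0$. It satisfies $p(v+w)=p(v)+p(w)$ unless the right side is $\infty-\infty$, and $p(v)\ge0$ for $v\in V_+$. The pseudometrics $d_A$ extend to $S$ and generate its uniformity. Hence $C_U$ consists of the restrictions of the members of $C(S)$, and we identify the two spaces. Members of $V_b$ are regarded as continuous functions on $S$.

We write $S_U$ for the compact space $\{p|_{I(U)}:p\in S\}$, and $\Fin(U)$ for the open set of $p\in S$ that are finite on $U$. A point of $\Fin(U)$ is finite and linear on $I(U)$.

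\begin{definition}[Null Measure]
A finite signed Radon measure on $S$ is \emph{$B$-null} if it annihilates $\Rid_B$. It is \emph{null} if it annihilates $\Rid$, that is, if its image under $p\mapsto p(v)$ is zero for every $v\in V$.
\end{definition}

If $\mu$ is $B$-null, then $b\mu$ is null for each $b\in B$. By the Hahn--Banach and Riesz theorems,
\begin{equation}\label{eq:HB}
\dist(f,\Rid_B)=\max\Big\{\int f\,d\mu:\mu\text{ is $B$-null},\ \|\mu\|\le1\Big\}\qquad(f\in C_U).
\end{equation}

\begin{lemma}\label{lem:Delta}
For bounded $f$ we have $\Delta^B_m(f)\le\dist(f,\Rid_B)$. For $f\in C_U$,
\[
\Delta_m^B(f)=\max\Big\{\tfrac12\int f\,d(P-Q):P,Q\in\mathcal P_m(S),\ P-Q\text{ is $B$-null}\Big\}.
\]
\end{lemma}
\begin{proof}
Taking $\mathcal G=\{g\}$ gives $\Delta_m^B(f)\le\|f-g\|$ for each $g\in\Rid_B$. The set $\mathcal P_m(S)$ is weak-$*$ compact, and $\mathcal P_m(X)$ is dense in it. For each $(\mathcal G,\eta)$, take the closure in $\mathcal P_m(S)^2$ of the set of pairs appearing in the definition of $\Delta^B_m$. These compact sets are directed downward, and their intersection is the set of pairs with $B$-null difference. The maxima of the continuous function $\frac12\int f\,d(P-Q)$ over them decrease to its maximum over the intersection.
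\end{proof}

\subsection{Directions at Infinity}

For each $U$, fix $\mathbf v=(v_1,\dots,v_d)$ such that $1,v_1,\dots,v_d$ is a basis of $U$. Identify a functional $\ell$ on $U$ that vanishes at $1$ with the vector $(\ell(v_i))_i\in\R^d$, and let $\Sigma_U$ be the unit sphere of these functionals.

\begin{lemma}\label{lem:dir}
For $p\notin\Fin(U)$ there is a unique $\ell=\ell_U(p)\in\Sigma_U$ such that $p(v)=\infty$ whenever $v\in U$ and $\ell(v)>0$. It is positive and depends continuously on $p$. If $U'\subset U$ and $\ell|_{U'}\ne0$, then $p\notin\Fin(U')$ and $\ell_{U'}(p)$ is the normalization of $\ell|_{U'}$.
\end{lemma}
\begin{proof}
Take a net $x_\lambda\to p$ in $X$. Then $|\mathbf v(x_\lambda)|\to\infty$, and any cluster point of $\mathbf v(x_\lambda)/|\mathbf v(x_\lambda)|$ has the stated property. If $\ell\ne\ell'$ are unit vectors, some $v$ has $\ell(v)>0>\ell'(v)$, so they cannot both have it. Positivity follows from $p\ge0$ on $V_+$. If $p_\lambda\to p\notin\Fin(U)$ and $\ell_U(p_\lambda)\to\ell$, then $\ell(v)>0$ gives $p_\lambda(v)=\infty$ eventually, and so $p(v)=\infty$. Hence $\ell=\ell_U(p)$, and continuity follows from the compactness of $\Sigma_U$. The last claim follows from uniqueness.
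\end{proof}

A measure on $\Sigma_U$ is \emph{even} if it is invariant under $\ell\mapsto-\ell$.

\begin{lemma}\label{lem:CW}
Let $\mu$ be null.
\begin{enumerate}
\item[(a)] The image of $\mu|_{\Fin(U)}$ in $S_U$ is zero.
\item[(b)] The image $\nu$ of $\mu|_{S\setminus\Fin(U)}$ under $\ell_U$ is even.
\end{enumerate}
\end{lemma}
\begin{proof}
By Fubini's theorem, for Lebesgue almost every $a\in\R^d$ the set $\{p\notin\Fin(U):a\cdot\ell_U(p)=0\}$ has $|\mu|$-measure zero. Fix such an $a$ and let $v=a\cdot\mathbf v$. Up to sets of $|\mu|$-measure zero, $p(v)$ is finite exactly on $\Fin(U)$, and $p(v)=\pm\infty$ exactly where $\pm a\cdot\ell_U(p)>0$. The image of $\mu$ under $p\mapsto p(v)$ is zero, so
\begin{equation}\label{eq:CW}
\int_{\Fin(U)}e^{ia\cdot p(\mathbf v)}\,d\mu(p)=0,\qquad\int\sgn(a\cdot\ell)\,d\nu(\ell)=0.
\end{equation}

(a) The first identity extends to all $a$ by continuity. By Fourier uniqueness, the image of $\mu|_{\Fin(U)}$ under $p\mapsto p|_U$ is zero. This also applies to every $W$ with $U\subset W\subset I(U)$, and for these $\Fin(W)=\Fin(U)$. So the image in $S_U$ annihilates all continuous functions of finitely many coordinates, which are dense in $C(S_U)$.

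(b) Convolve the second identity, as a function of $a$, with the standard Gaussian density. Since $|\ell|=1$, this gives $\int\operatorname{erf}(a\cdot\ell/\sqrt2)\,d\nu(\ell)=0$ for all $a$. All odd Taylor coefficients of the entire function $\operatorname{erf}$ are nonzero, so $\int(a\cdot\ell)^{2j+1}d\nu=0$ for all $j\geq0$. Therefore $\int\sin(a\cdot\ell)\,d\nu=0$ for all $a$, and $\nu$ is even.
\end{proof}

\subsection{Ordered Spaces of Test Functions}

We next construct points of $S$ with prescribed behavior at infinity. The first lemma uses only standard arguments from ordered vector spaces.

\begin{definition}[Half]
Let $I\subset J$ be subspaces of $V$. A \emph{half} of $J\setminus I$ is a set $H$ with $H\cup(-H)=J\setminus I$ that is closed under sums and positive multiples, satisfies $H+I\subset H$, and contains no function that is $\le0$ everywhere.
\end{definition}

The sets $H$ and $-H$ are disjoint, because $0\notin H$. If $I'\subset I\subset J$, the union of a half of $J\setminus I$ and a half of $I\setminus I'$ is a half of $J\setminus I'$.

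\begin{lemma}\label{lem:half}
\begin{enumerate}
\item[(a)] $V\setminus I(U)$ has a half.
\item[(b)] Let $U'\subset U$, and let $\ell$ be a positive functional on $U$ that vanishes on $U'$. Then $I(U)\setminus I(U')$ has a half $H$ containing $\{v\in U:\ell(v)>0\}$. If $U_+\subset U'$, then $-H$ is also a half.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Write $I=I(U)$. Consider the sets $H\subset V\setminus I$ that contain $V_+\setminus I$, are closed under sums and positive multiples, and satisfy $H+I\subset H$. Since $0\le v\le w\in I$ implies $v\in I$, the set $(V_+\setminus I)+I$ is one of them. By Zorn's lemma there is a maximal one, $H$. If $v\notin I\cup H\cup(-H)$, then $H\cup((H\cup I)+(0,\infty)v)$ would be a larger one. So $H\cup(-H)=V\setminus I$. A member $v\le0$ of $H$ would have $-v\in H$, which is impossible.

(b) Apply the Hahn--Banach theorem with the sublinear functional $v\mapsto\inf\{\ell(u):v\le u\in U\}$ to extend $\ell$ to a positive functional $\tilde\ell$ on $I(U)$. By positivity, $\tilde\ell$ vanishes on $I(U')$. With $H'$ a half of $V\setminus I(U')$, the set $H=\{\tilde\ell>0\}\cup(H'\cap\ker\tilde\ell)$ is as required. Suppose $U_+\subset U'$. A nonnegative $v\in I(U)$ satisfies $0\le v\le u$ for some $u\in U_+$, so $v\in I(U')$. Hence $H$ contains no nonnegative function, and $-H$ is a half.
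\end{proof}

\begin{lemma}\label{lem:glue}
Suppose $\M$ has convex range.
\begin{enumerate}
\item[(a)] Let $H$ be a half of $V\setminus I(U)$ and $z\in S$. Define $H\oplus z$ to equal $z$ on $I(U)$, $+\infty$ on $H$, and $-\infty$ on $-H$. Then $H\oplus z\in S$. Thus $z\mapsto H\oplus z$ defines a continuous map $S_U\to S$.
\item[(b)] For $z,z'\in S$ there is a \emph{midpoint} $z''\in S$: for every $v\in V$, $z''(v)$ lies between $z(v)$ and $z'(v)$, and it equals their average when both are finite.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $y=H\oplus z$ and $C=\{v:y(v)>0\}$. The set $C$ is closed under sums and positive multiples, and contains no function that is $\le0$ everywhere. Since $y(\pm v+c)=\pm y(v)+c$, an evaluation lies in a given basic neighborhood of $y$ as soon as finitely many members $w_1,\dots,w_n$ of $C$ are positive at the point. If there were no such point, the convex set $(w_1,\dots,w_n)(X)$ would miss the open positive orthant. A separating hyperplane would give $t_i\ge0$, not all zero, with $\sum t_iw_i\le0$ on $X$. This contradicts $\sum t_iw_i\in C$.

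(b) For finite $A\subset V$ and $n\in\mathbb N$, choose $x,x'\in X$ with $d_A(x,z)<1/n$ and $d_A(x',z')<1/n$. Choose $x''\in X$ with $2v(x'')=v(x)+v(x')$ for all $v\in A$. Any cluster point of the net $(x'')_{A,n}$ is a midpoint.
\end{proof}

\subsection{A Finite Graph}\label{sec:graph}

Fix a finite set $A\subset V$ and put $U_0=\spn(A\cup\{1\})$. We shall encode the way in which a point of $S$ is infinite on $A$ by a path in a finite graph.

\begin{lemma}\label{lem:family}
There is a finite family $\mathfrak F$ of subspaces of $U_0$ that contains $\spn(A'\cup\{1\})$ for every $A'\subset A$, and is closed under sums and under $U\mapsto U^\flat$. All its members contain the constants.
\end{lemma}
\begin{proof}
Let $\mathfrak F_0$ be the finite family of the spans just mentioned. Let $\mathfrak E$ be the smallest family containing $\R1$ that is closed under $(D,D')\mapsto D+D'$ and under $D\mapsto(D+F)^\flat$ for $F\in\mathfrak F_0$. Every $D\in\mathfrak E$ satisfies $D=D^\flat$, so the output of each operation contains its inputs. Hence every member of $\mathfrak E$ other than $\R1$ is obtained in one operation from members of smaller dimension. By induction on the dimension, $\mathfrak E$ is finite. Take $\mathfrak F=\{D+F:D\in\mathfrak E,\ F\in\mathfrak F_0\}$.
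\end{proof}

For $U\in\mathfrak F$ and $\ell\in\Sigma_U$, let $U[\ell]$ be the largest member of $\mathfrak F$ contained in $\ker\ell$. It exists because $\mathfrak F$ is closed under sums, and it is a proper subspace of $U$. Fix a finite spanning set $A_U$ of $U$ that contains $A\cap U$.

\begin{definition}[Edges, Heads]
Two positive members $\ell,\ell'$ of $\Sigma_U$ are \emph{equivalent} if $U[\ell]=U[\ell']$ and $\sgn\ell(v)=\sgn\ell'(v)$ for all $v\in A_U$. The class $e$ of $\ell$ is an \emph{edge} from $U$ to $U[\ell]$. The edge is \emph{reversible} if $U_+\subset U[\ell]$. A \emph{head} is a directed path $\alpha$ that starts at $U_0$, possibly the empty one. Its last vertex is denoted $U(\alpha)$.
\end{definition}

There are finitely many edges and heads, and each edge is a Borel subset of $\Sigma_U$. Since $U^\flat\in\mathfrak F$, the class of $\ell$ is reversible exactly when $-\ell$ is positive too. In that case $\bar e\doteq\{-\ell:\ell\in e\}$ is a different reversible edge with the same endpoints. A reversible edge from $U$ to $U'$ has $U'^\flat=U^\flat$. If $U\ne U^\flat$, any $\ell\in\Sigma_U$ vanishing on $U^\flat$ gives a reversible edge out of $U$. Therefore
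\begin{equation}\label{eq:rev}
\text{every $U\in\mathfrak F$ is joined to $U^\flat$ by a path of reversible edges.}
\end{equation}

Each $p\in S$ has a head $\alpha(p)$, defined as follows. Start at $U_0$. At a vertex $U$, stop if $p\in\Fin(U)$, and otherwise follow the edge containing $\ell_U(p)$. The map $p\mapsto\alpha(p)$ is Borel by Lemma \ref{lem:dir}.

\begin{definition}[Flow, Additive Family]
A \emph{flow} is a family of finite signed Radon measures $\mu_\alpha$ on $S_{U(\alpha)}$, indexed by heads, such that:
\begin{enumerate}
\item[(F1)] $\sum_{\alpha:U(\alpha)=U}\mu_\alpha=0$ for each $U\in\mathfrak F$;
\item[(F2)] for each $b\in B$, the numbers $J_b(e)\doteq\sum_{\alpha\ni e}\int b\,d\mu_\alpha$ satisfy $J_b(\bar e)=J_b(e)$ if $e$ is reversible, and $J_b(e)=0$ otherwise.
\end{enumerate}
A family of functions $F_\alpha\in C(S_{U(\alpha)})$ is \emph{additive} if
\[
F_\alpha=\Phi_{U(\alpha)}+\sum_{e\in\alpha}\psi(e),
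\]
where $\Phi_U\in C(S_U)$, $\psi(e)\in\cl B$, and $\psi(\bar e)=-\psi(e)$ for reversible $e$.
\end{definition}

Condition (F2) extends to $b\in\cl B$ by continuity. Hence every flow and every additive family satisfy
\begin{equation}\label{eq:orth}
\sum_\alpha\int F_\alpha\,d\mu_\alpha=0.
\end{equation}
The next two propositions pass from null measures to flows and back.

\begin{proposition}\label{prop:toflow}
Let $\mu$ be $B$-null, and let $\mu_\alpha$ be the image in $S_{U(\alpha)}$ of the restriction of $\mu$ to $\{p:\alpha(p)=\alpha\}$. Then $(\mu_\alpha)$ is a flow.
\end{proposition}
\begin{proof}
Let $\Omega_W$ be the set of $p$ whose head passes through $W\in\mathfrak F$. Fix $U\in\mathfrak F$. Given $p$, let $W$ be the last vertex of $\alpha(p)$ that contains $U$. Either the head stops at $W$, and then $p\in\Fin(U)$, or the next vertex does not contain $U$. The latter means that $\ell_W(p)|_U\ne0$, and then $p\notin\Fin(U)$. This gives the disjoint unions
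\begin{align*}
\Fin(U)&=\bigsqcup_{U\subset W\in\mathfrak F}\Omega_W\cap\Fin(W),\\
S\setminus\Fin(U)&=\bigsqcup_{U\subset W\in\mathfrak F}\{p\in\Omega_W\setminus\Fin(W):\ell_W(p)|_U\ne0\}.
\end{align*}

Let $\rho_W=\sum_{U(\alpha)=W}\mu_\alpha$, which is the image in $S_W$ of $\mu|_{\Omega_W\cap\Fin(W)}$. By Lemma \ref{lem:CW}(a) and the first union, the images in $S_U$ of the measures $\rho_W$, $W\supset U$, sum to zero. Downward induction on $\dim U$ gives $\rho_U=0$, which is (F1).

Fix $b\in B$, and let $\nu_W$ be the image under $\ell_W$ of the restriction of the null measure $b\mu$ to $\Omega_W\setminus\Fin(W)$. For $W\supset U$, restrict $\nu_W$ to $\{\ell:\ell|_U\ne0\}$ and push it to $\Sigma_U$ by the normalized restriction map, which is odd. By Lemmas \ref{lem:dir} and \ref{lem:CW}(b) and the second union, the sum of these measures is even. Downward induction shows that each $\nu_U$ is even. For an edge $e$ out of $U$ we get $J_b(e)=\nu_U(e)=\nu_U(\{-\ell:\ell\in e\})$. This is $J_b(\bar e)$ if $e$ is reversible. Otherwise it is zero, because $\nu_U$ is carried by the positive functionals.
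\end{proof}

Now suppose $\M$ has convex range. Choose a half $H_0$ of $V\setminus I(U_0)$. For each edge $e$ from $U$ to $U'$, choose $\ell_e\in e$ and, by Lemma \ref{lem:half}(b), a half $H_e$ of $I(U)\setminus I(U')$ containing $\{v\in U:\ell_e(v)>0\}$. For reversible edges we can and do arrange that $\ell_{\bar e}=-\ell_e$ and $H_{\bar e}=-H_e$. For a head $\alpha$, the set $H_0\cup\bigcup_{e\in\alpha}H_e$ is a half of $V\setminus I(U(\alpha))$. Let $\alpha\oplus z\in S$ be the point obtained from this half and $z$ by Lemma \ref{lem:glue}(a).

\begin{proposition}\label{prop:fromflow}
Suppose $\M$ has convex range.
\begin{enumerate}
\item[(a)] For every $p\in S$, the points $p$ and $\alpha(p)\oplus p$ agree on $A$.
\item[(b)] If $(\mu_\alpha)$ is a flow, then the sum over $\alpha$ of the images of $\mu_\alpha$ under $z\mapsto\alpha\oplus z$ is $B$-null.
\end{enumerate}
\end{proposition}
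\begin{proof}
(a) Let $v\in A$. If $v$ lies in the last vertex of $\alpha(p)$, there is nothing to prove. Otherwise $v\in U\setminus U'$ for some edge $e$ of $\alpha(p)$ from $U$ to $U'$. Since $\spn\{1,v\}\in\mathfrak F$, we have $\ell_U(p)(v)\ne0$. This number has the same sign as $\ell_e(v)$, so both points take the infinite value with that sign.

(b) Let $g=b\cdot(\varphi\circ v)$ with $b\in B$. By \eqref{eq:orth}, it is enough to show that the functions $z\mapsto g(\alpha\oplus z)$ form an additive family. If $v\in\pm H_0$, they all equal $\varphi(\pm\infty)b$. Suppose $v\in I(U_0)$, and let $c=\frac12(\varphi(\infty)+\varphi(-\infty))$. Put
\[
\psi(e)=\begin{cases}(\varphi(\pm\infty)-c)\,b&\text{if } v\in\pm H_e,\\0&\text{otherwise,}\end{cases}
\qquad
\Phi_U=\begin{cases}b\cdot(\varphi\circ v)&\text{if } v\in I(U),\\ c\,b&\text{otherwise.}\end{cases}
\]
Then $\psi(\bar e)=-\psi(e)$. Either $v\in I(U(\alpha))$ and $v$ lies in no $H_e\cup(-H_e)$ with $e\in\alpha$, or $v\notin I(U(\alpha))$ and $v$ lies in exactly one. In both cases $g(\alpha\oplus z)=\Phi_{U(\alpha)}(z)+\sum_{e\in\alpha}\psi(e)(z)$.
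\end{proof}

\section{Universal Approximation Results}\label{sec:proofs}

We begin with approximation from $\Rid_B$, which does not involve the activation.

\begin{theorem}\label{thm:ridge}
Suppose $\M$ has convex range and $f\in C_U$.
\begin{enumerate}
\item[(a)] $\dist(f,\Rid_B)=\sup_m\Delta^B_m(f)$.
\item[(b)] Suppose $f$ is annihilated by every $B$-null measure of the form $\delta_p+\delta_{p'}-\delta_q-\delta_{q'}$. If $B\neq\R1$, suppose it is also annihilated by every $B$-null $P-Q$ with $P,Q\in\mathcal P_3(S)$. Then $f\in\cl{\Rid_B}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\mu$ be $B$-null with $\|\mu\|\le1$, and let $\epsilon>0$. Choose a finite $A\subset V$ and $\eta>0$ such that $|f(p)-f(p')|\le\epsilon$ whenever $d_A(p,p')\le\eta$. Build the graph for $A$, let $(\mu_\alpha)$ be the flow of Proposition \ref{prop:toflow}, and put $F_\alpha(z)=f(\alpha\oplus z)$. By Proposition \ref{prop:fromflow}(a),
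\begin{equation}\label{eq:first}
\Big|\int f\,d\mu-\sum_\alpha\int F_\alpha\,d\mu_\alpha\Big|\le\epsilon.
\end{equation}

(a) We replace the flow by one with finite support. Fix a vertex $U$, and let $\alpha,\alpha'$ run over the heads ending at $U$. Put $\lambda_U=\sum_\alpha|\mu_\alpha|$ and $h_\alpha=d\mu_\alpha/d\lambda_U$. By (F1), $\sum_\alpha h_\alpha^+=\sum_\alpha h_\alpha^-=\frac12$ almost everywhere. So the positive measures $\gamma_{\alpha\alpha'}=2h_\alpha^+h_{\alpha'}^-\lambda_U$ satisfy
\begin{equation}\label{eq:gamma}
\mu_\alpha=\sum_{\alpha'}(\gamma_{\alpha\alpha'}-\gamma_{\alpha'\alpha}),\qquad 2\sum_{\alpha,\alpha'}\|\gamma_{\alpha\alpha'}\|=\|\lambda_U\|.
\end{equation}
Partition $S_U$ into finitely many Borel sets, each contained in a compact set of the form
\[
K=\{z\in S_U:\tanh z(v)\in T_v\text{ for all }v\in A\cap I(U)\},
\]
where the $T_v$ are closed intervals of length $\eta$. Each $F_\alpha$ oscillates by at most $\epsilon$ on $K$. By Lemma \ref{lem:glue}(b), the compact set $\{z|_B:z\in K\}\subset\R^B$ is closed under midpoints. It is therefore convex, and contains the barycenter of every probability measure on it. So the restriction of $\gamma_{\alpha\alpha'}$ to each set of the partition can be replaced by a point mass in the corresponding $K$ that gives the same integral to every $b\in B$, including $b=1$.

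Do this for all $U,\alpha,\alpha'$, and define $\mu'_\alpha$ from the new measures by the first formula in \eqref{eq:gamma}. Then (F1) holds by antisymmetry, and (F2) holds because $\int b\,d\mu'_\alpha=\int b\,d\mu_\alpha$. Since $\sum_U\|\lambda_U\|\le1$, we also have
\[
\sum_\alpha\|\mu'_\alpha\|\le1,\qquad\Big|\sum_\alpha\int F_\alpha\,d(\mu_\alpha-\mu'_\alpha)\Big|\le\epsilon.
\]
Proposition \ref{prop:fromflow}(b) now yields a finitely supported $B$-null measure $\mu'$ with $\|\mu'\|\le1$ and $|\int f\,d(\mu-\mu')|\le2\epsilon$. Its total mass is zero, so $\mu'=\frac12\|\mu'\|(P-Q)$ for some $m$ and $P,Q\in\mathcal P_m(S)$. By Lemma \ref{lem:Delta}, $\int f\,d\mu\le\sup_m\Delta_m^B(f)+2\epsilon$. Part (a) follows from \eqref{eq:HB} and the inequality in Lemma \ref{lem:Delta}.

(b) We show that $(F_\alpha)$ is additive. Then \eqref{eq:orth} and \eqref{eq:first} give $|\int f\,d\mu|\le\epsilon$, and \eqref{eq:HB} finishes the proof. Vertices that lie on no head are discarded.

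\emph{Step 1: if $U(\alpha)=U(\alpha')=U$, then $D\doteq F_\alpha-F_{\alpha'}\in\cl B$.} Assume $\alpha\ne\alpha'$. If a measure $\nu$ on $S_U$ annihilates $B$, then placing $\nu$ on $\alpha$, $-\nu$ on $\alpha'$ and zero on the other heads defines a flow. Take $\nu=\delta_z-\delta_{z'}$ with $z|_B=z'|_B$. Proposition \ref{prop:fromflow}(b) and the hypothesis give $D(z)=D(z')$. If $B=\R1$, this says that $D$ is constant.

In general it says that $D$ factors through the compact convex set $\{z|_B:z\in S\}\subset\R^B$. The factor is continuous, because a continuous surjection of compact Hausdorff spaces is a quotient map. If $B\ne\R1$, take $\nu=\delta_z+\delta_{z'}-2\delta_{z''}$ with $z''$ a midpoint of arbitrary $z,z'$. The resulting $B$-null measure is $4(P-Q)$ with $P,Q\in\mathcal P_3(S)$, so $D(z)+D(z')=2D(z'')$. Hence the factor is affine. A continuous affine function on a compact convex subset of a locally convex space is a uniform limit of continuous linear functionals plus constants \cite[Corollary I.1.5]{Al}. Here these are members of $B$, so $D\in\cl B$.

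\emph{Step 2: a sum over edges.} For each vertex $U$ fix a head $\alpha_U$ ending at $U$. For an edge $e$ from $U$ to $U'$ put $\psi_0(e)=F_{\alpha_Ue}-F_{\alpha_{U'}}\in\cl B$. Let $\alpha$ be any head ending at $U$, let $z\in S$, and put $y=(\alpha_Ue)\oplus z$. Then $\alpha\oplus y=(\alpha e)\oplus z$, $\alpha_U\oplus y=y$, and $y|_B=z|_B$. By Step 1,
\[
(F_{\alpha e}-F_{\alpha_Ue})(z)=(F_\alpha-F_{\alpha_U})(y)=(F_\alpha-F_{\alpha_U})(z).
\]
Induction on the length of the head gives
\begin{equation}\label{eq:psi0}
F_\alpha=F_{\alpha_{U(\alpha)}}+\sum_{e\in\alpha}\psi_0(e).
\end{equation}

\emph{Step 3: the sign condition.} For a path $\beta$ of reversible edges, let $\bar\beta$ be the path obtained by replacing each $e$ by $\bar e$. Let $\beta,\beta'$ be two such paths from $U$ to $U^\flat$, and let $z\in S$. Place $\delta_z$ on each of $\alpha_U\beta$ and $\alpha_U\bar\beta$, and $-\delta_z$ on each of $\alpha_U\beta'$ and $\alpha_U\bar\beta'$, adding the measures when heads coincide. This is a flow. By Proposition \ref{prop:fromflow}(b), the hypothesis and \eqref{eq:psi0}, the function
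\[
\theta(U)\doteq\frac12\sum_{e\in\beta}\big(\psi_0(e)+\psi_0(\bar e)\big)\in\cl B
\]
does not depend on $\beta$. By \eqref{eq:rev} it is defined for every $U$. For a reversible edge $e$ from $U$ to $U'$ we have $U'^\flat=U^\flat$, and so $\psi_0(e)+\psi_0(\bar e)=2\theta(U)-2\theta(U')$.

For every edge $e$ from $U$ to $U'$, put $\psi(e)=\psi_0(e)-\theta(U)+\theta(U')$. Then $\psi(\bar e)=-\psi(e)$ for reversible $e$. By \eqref{eq:psi0}, $(F_\alpha)$ is additive with $\Phi_U=F_{\alpha_U}+\theta(U_0)-\theta(U)$.
\end{proof}

In the absence of strips, the hypothesis of part (b) is vacuous. Convexity can then be removed.

\begin{proposition}\label{prop:stripfree}
If $\M$ is strip-free, then $\cl\Rid=C_U$.
\end{proposition}
\begin{proof}
Let $\tilde X=\bigcup_m\mathcal P_m(X)$, with the discrete topology and the test functions $g^*$, $g\in\M$. These have convex range and are strip-free. Under the identification $v\leftrightarrow v^*$, $S$ is a closed subset of the compactification of $\tilde X$, and a null measure on $S$ is null on the larger space. By \eqref{eq:HB} we may therefore assume that $\M$ has convex range.

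First, if $\dim U=3$, then no $\ell\in\Sigma_U$ has both $\ell$ and $-\ell$ positive. Otherwise write $U=\spn\{1,v,w\}$ with $\ell(v)=1$ and $\ell(w)=0$. The convex set $(v,w)(X)$ has nonempty interior. Since $\ell$ vanishes on $U_+$, every closed half-plane containing this set is horizontal. Its closure is thus $\R\times T$ for a nondegenerate interval $T$. A convex set contains the interior of its closure, so an affine change of $w$ produces a strip.

By Theorem \ref{thm:ridge}(b), it remains to rule out a nonzero null measure $\mu=\delta_p+\delta_{p'}-\delta_q-\delta_{q'}$. For such a measure,
\begin{equation}\label{eq:multi}
\{p(u),p'(u)\}=\{q(u),q'(u)\}\quad\text{as multisets, for all }u\in V.
\end{equation}
Hence $p\notin\{q,q'\}$. Choose $v,w$ with $p(v)\ne q(v)$ and $p(w)\ne q'(w)$, and let $U=\spn\{1,v,w\}$. By \eqref{eq:multi}, neither of $p,p'$ agrees on $U$ with either of $q,q'$. This and \eqref{eq:multi} exclude $U=\spn\{1,u\}$, so $\dim U=3$. By Lemma \ref{lem:CW}(a), none of the four points lies in $\Fin(U)$.

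The image of $\mu$ under $\ell_U$ is even by Lemma \ref{lem:CW}(b). It is carried by the set of positive functionals, which is disjoint from its negative, so it is zero. After exchanging $q$ and $q'$ if necessary, $\ell_U(p)=\ell_U(q)=\ell$ and $\ell_U(p')=\ell_U(q')=\ell'$. Write $\ker\ell=\spn\{1,u\}$. A point with direction $\ell$ is determined on $U$ by its value at $u$, so $p(u)\ne q(u)$. By \eqref{eq:multi}, $p(u)=q'(u)$ and $p'(u)=q(u)$. Then $p'(u)\ne q'(u)$, which forces $\ell'(u)=0$. Thus $\ell'=\pm\ell$, and so $\ell'=\ell$. Now $p$ and $q'$ agree on $U$, a contradiction.
\end{proof}

\subsection{Neural Networks}

Let $\sigma$ be an activation. It is uniformly continuous, and $\sigma-\sigma_\infty\in C(\Rb)$. The next lemma is classical for sigmoids.

\begin{lemma}\label{lem:uni}
Every $\varphi\in C(\Rb)$ is a uniform limit on $\R$ of linear combinations of $1$ and the functions $\sigma(at+c)$. In particular, $\Rid\subset\cl{\NN^1_\sigma}$.
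\end{lemma}
\begin{proof}
The function $\sigma(t+1)-\sigma(t)$ has limits $a_\pm$. If $a_+=a_-$, then $2\sigma(t)-\sigma(2t)$ has limits $c_\pm$. So some combination $\tau$ has limits $0$ at $-\infty$ and $1$ at $\infty$. Choose $-\infty=t_0<t_1<\dots<t_{n+1}=\infty$ such that $\varphi$ oscillates by at most $\epsilon$ on each $[t_i,t_{i+1}]$. The step function $\varphi(t_0)+\sum_{i=1}^n(\varphi(t_i)-\varphi(t_{i-1}))1_{t\ge t_i}$ is within $\epsilon$ of $\varphi$. Replace each indicator by $\tau(R(t-t_i))$. For large $R$ and every $t$, this changes all but at most one of the indicators by at most $1/n$. The total error is at most $(3+\sup|\tau|)\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
We first show that $C_U\subset\cl{\NN^L_\sigma}$. For $L=1$ this follows from Proposition \ref{prop:stripfree} and Lemma \ref{lem:uni}. If $g\in\cl{\NN^{L-1}_\sigma}$ is bounded and $\varphi\in C(\R)$, then $\varphi\circ g\in\cl{\NN^L_\sigma}$, by Lemma \ref{lem:uni} and the uniform continuity of $\sigma$. So $\cl{\NN^2_\sigma}$ contains $\spn\{e^g:g\in\Rid\}$. As in \cite{KR}, this is an algebra that contains the constants and separates the points of $S$, so it is dense in $C_U$. Taking $\varphi(t)=t$ handles all larger $L$.

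Each $h\in\NN^L_{\sigma_\infty}$ lies in the vector lattice generated by $V$. It is thus a finite maximum of finite minima of members of $V$, and extends to a continuous map $S\to\Rb$. The same extension property holds for all members of $\mathcal Y\doteq\NN^L_{\sigma_\infty}+C_U$, so the bounded members of $\mathcal Y$ lie in $C_U$. It follows that $\mathcal Y$ is closed: a uniformly convergent sequence in $\mathcal Y$ eventually stays in one coset of $C_U$.

The function $(s,t)\mapsto\sigma(s+t)-\sigma_\infty(s)$ extends continuously to $\Rb\times\R$, with the values $a_\pm t+c_\pm$ at $s=\pm\infty$. Hence $\sigma(h+r)-\sigma_\infty(h)\in C_U$ for $h$ in the lattice and $r\in C_U$. By induction on $L$, we get $\NN^L_\sigma+C_U=\mathcal Y$. Therefore $\cl{\NN^L_\sigma}=\mathcal Y$.

Let $f$ be bounded. By what we have shown, $\dist(f,\NN^L_\sigma)=\dist(f,C_U)$, and this is clearly at least $\omega(f)$. Conversely, fix $(A,\eta)$, let $\delta$ be the corresponding supremum in the definition of $\omega(f)$, and put
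\[
g(x)=\sup_{y\in X}\Big(f(y)-\frac{2\|f\|}{\eta}\,d_A(x,y)\Big)-\delta.
\]
Then $g$ is Lipschitz for $d_A$, so $g\in C_U$. Considering the cases $d_A(x,y)<\eta$ and $d_A(x,y)\geq\eta$ separately gives $f-\delta\le g\le f+\delta$.
\end{proof}

With one hidden layer, unbounded neurons may cancel and leave a bounded function that is not in $\cl\Rid$. The next result identifies all such cancellations.

\begin{proposition}\label{prop:reduce}
Suppose $\M$ has convex range, and let $B$ be as in Theorem \ref{thm:C}. Then $\cl{\NN^1_\sigma}=\NN^1_{\sigma_\infty}+\cl{\Rid_B}$, and the bounded members of this space form $\cl{\Rid_B}$.
\end{proposition}
\begin{proof}
By Lemma \ref{lem:uni} and $\sigma-\sigma_\infty\in C(\Rb)$, we have $\cl{\NN^1_\sigma}=\cl{\NN^1_{\sigma_\infty}+\Rid}$. It is enough to prove that
\begin{enumerate}
\item[(i)] $\Rid_B\subset\NN^1_{\sigma_\infty}+\cl\Rid$, and
\item[(ii)] every bounded $h\in\NN^1_{\sigma_\infty}$ lies in $\cl{\Rid_B}$.
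\end{enumerate}
Indeed, (ii) identifies the bounded members of $\NN^1_{\sigma_\infty}+\cl{\Rid_B}$, and shows as in the previous proof that this space is closed. For sigmoid type, (i) is trivial, and (ii) holds because $\NN^1_{\sigma_\infty}\subset V$ and $V_b\subset\Rid$. So let $\sigma$ be of rectifier type.

(i) Let $v\in V$ and $b\in V_b$, and let $\kappa$ be a continuous function on $\R\times[-\|b\|,\|b\|]$ that vanishes at infinity. Then $\kappa(v,b)\in C(S)$ vanishes off $\Fin(U)$, where $U=\spn\{1,v,b\}$, and depends only on $p|_U$. By Lemma \ref{lem:CW}(a) and \eqref{eq:HB}, it lies in $\cl\Rid$. In particular, $b\cdot(\varphi\circ v)\in\cl\Rid$ when $\varphi(\pm\infty)=0$, and
\begin{equation}\label{eq:abs}
|v+b|-|v|-b\tanh v\in\cl\Rid.
\end{equation}
Now $\sigma_\infty(v)+\sigma_\infty(-v)=(a_+-a_-)|v|$, so $\NN^1_{\sigma_\infty}$ contains $|v|$ and $|v+b|$. Also $b\in\Rid$, and every member of $C(\Rb)$ is a combination of $1$, $\tanh$ and a function vanishing at $\pm\infty$. This proves (i).

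(ii) Write $h=w+\sum_{i=1}^nc_i|v_i|$ with $w,v_i\in V$. We simplify $h$ by subtracting members of $\cl{\Rid_B}$. If $v_i$ is bounded on one side, then one of $|v_i|\pm v_i$ lies in $\Rid$, and the term can be absorbed into $w$. If $v_j=av_i+b$ with $a\ne0$ and $b\in V_b$, then $|v_j|-|a||v_i|\in\cl{\Rid_B}$ by \eqref{eq:abs}, and the two terms can be merged. So we may assume that all $c_i\ne0$, that each $v_i$ is unbounded on both sides, and that $v_j\notin\R v_i+V_b$ for $j\ne i$. If $n=0$, then $h\in V_b\subset\Rid$. We show that $n\ge1$ is impossible.

Let $U=\spn\{1,v_1\}$. Its nonnegative members are constant, so $I(U)=\R v_1+V_b$. Let $H$ be a half of $V\setminus I(U)$. After changing signs, $v_j\in H$ for all $j\ge2$. Given $R>0$, choose $y_\pm\in X$ with $\pm v_1(y_\pm)>R$. Since $H\oplus y_\pm\in S$, there are $x_\pm\in X$ with $\pm v_1(x_\pm)>R$ and $v_j(x_\pm)>0$ for all $j\ge2$. The segment joining the images of $x_\pm$ under $(w,v_1,\dots,v_n)$ lies in the image of $X$. Along it, $h-c_1|v_1|$ is an affine function of $v_1$. The second difference of $h$ at the points where $v_1=-R,0,R$ is therefore $2c_1R$. So $2|c_1|R\le4\|h\|$ for all $R$, which contradicts $c_1\ne0$.
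\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:C}]
By Proposition \ref{prop:reduce}, $\dist(f,\NN^1_\sigma)=\dist(f,\Rid_B)$ for bounded $f$. The error formula is then Theorem \ref{thm:ridge}(a). If $f\in\cl{\Rid_B}$, then $\Delta^B_k(f)=0$ by Lemma \ref{lem:Delta}. Conversely, let $f$ be bounded with $\Delta^B_k(f)=0$. Then $\omega(f)=0$, so $f\in C_U$. By Lemma \ref{lem:Delta}, $f$ satisfies the hypothesis of Theorem \ref{thm:ridge}(b), and so $f\in\cl{\Rid_B}$. Proposition \ref{prop:reduce} completes the proof.
\end{proof}

The lower bounds in Theorem \ref{thm:B} and Corollary \ref{cor:D} come from one construction.

\begin{lemma}\label{lem:two}
Suppose $\M$ has convex range and $v,w\in V$. Put $U=\spn\{1,v,w\}$ and $U'=\spn\{1,w\}$, and suppose $v\notin U'$ and $U_+\subset U'$. Then there are continuous maps $\iota_\pm\colon S\to S$ with $(\iota_\pm z)(v)=\pm\infty$ and $(\iota_\pm z)(w)=z(w)$, such that $\iota_{+*}\nu-\iota_{-*}\nu$ is $B$-null whenever the measure $\nu$ annihilates $B$.
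\end{lemma}
\begin{proof}
The functional on $U$ that vanishes on $U'$ and equals $1$ at $v$ is positive. Lemma \ref{lem:half} gives a half $H_0$ of $V\setminus I(U)$ and halves $H,-H$ of $I(U)\setminus I(U')$ with $v\in H$. Put $\iota_\pm z=(H_0\cup\pm H)\oplus z$. Let $g=b\cdot(\varphi\circ u)$ with $b\in B$. If $u\in I(U')$, then $g\circ\iota_+=g\circ\iota_-$. Otherwise $g\circ\iota_+$ and $g\circ\iota_-$ are multiples of $b$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:B}]
Choose $v,w$ with $(v,w)(X)\supset\R\times[0,1]$. They satisfy the hypotheses of Lemma \ref{lem:two}. Choose $x,x'\in X$ with $w(x)=0$ and $w(x')=1$, and a midpoint $z''$ of them. The measure $\nu=\delta_x+\delta_{x'}-2\delta_{z''}$ annihilates $V_b$. So $\mu=\iota_{+*}\nu-\iota_{-*}\nu$ is $B$-null for both choices of $B$, and $\|\mu\|\le8$. The function
\[
f=\tanh(v)\,\cos\big(2\pi\min(\max(w,0),1)\big)\in C_U
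\]
has $\|f\|=1$ and $\int f\,d\mu=8$. By \eqref{eq:HB} and Proposition \ref{prop:reduce}, $\dist(f,\NN^1_\sigma)\ge1$. The zero network attains this distance.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:D}]
By Proposition \ref{prop:reduce}, the two spaces of bounded limits are $\cl\Rid\subset\cl{\Rid_{V_b}}$. They are equal if $V_b=\R1$. They are also equal if every member of $V$ is bounded on one side, by Proposition \ref{prop:stripfree}.

Now let $b,v$ be as in the statement. Then $f=b\tanh v\in\Rid_{V_b}$. Subtracting $\frac12(\sup b+\inf b)\tanh v$ shows that $\dist(f,\Rid)\le\frac12(\sup b-\inf b)$. Lemma \ref{lem:two} applies with $w=b$, $B=\R1$ and $\nu=\delta_x-\delta_{x'}$. It gives a null measure of norm at most $4$ against which $f$ has integral $2(b(x)-b(x'))$. Taking the supremum over $x,x'\in X$ proves the reverse inequality.
\end{proof}

\subsection{Sharpness}\label{sec:sharp}

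For sigmoid type, $k=1$ fails in Theorem \ref{thm:C}, because $\Delta_1^B$ vanishes on the function of Theorem \ref{thm:B}. For rectifier type, $k=2$ fails by the following example.

\begin{example}
Let $X=\R\times[0,1]$ with the coordinates $x,y$ as test functions. Then $S=\Rb\times[0,1]$ and $B=V_b=\spn\{1,y\}$. A $B$-null measure vanishes on $X$ by Lemma \ref{lem:CW}(a), so it consists of measures $\nu_\pm$ on $\{\pm\infty\}\times[0,1]$. Testing with functions of $y$ gives $\nu_-=-\nu_+$. Testing with $\tanh x$ and $y\tanh x$ then shows that $\nu_+$ has zero mass and zero first moment. A nonzero $B$-null measure with finite support thus has at least six atoms. By Lemma \ref{lem:Delta}, $\Delta^B_2$ vanishes on all of $C_U$, including the function of Theorem \ref{thm:B}. $\square$
\end{example}

The last example shows that Theorem \ref{thm:C} needs convexity, even with three test functions and any fixed number of atoms.

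\begin{example}
Fix $m\ge2$. For $i,j\in\{0,\dots,m\}$ with $j\equiv i$ or $j\equiv i+1\pmod{m+1}$, take the curve $\{(t^2,it^2+t,j):t\ge1\}$. Let $X\subset\R^3$ be the union of these $2m+2$ curves, with the coordinates as test functions. Each curve adds one point $p_{ij}$ to $S$. If $v\in V$ involves one of the first two coordinates, then $p_{ij}(v)$ is infinite with a sign that depends only on $i$. Otherwise $p_{ij}(v)$ depends only on $j$.

A null measure vanishes on $X$ by Lemma \ref{lem:CW}(a). The direction of $p_{ij}$ is proportional to $(1,i,0)$, so by Lemma \ref{lem:CW}(b) the masses at the $p_{ij}$ sum to zero for each $i$. Testing with the third coordinate shows that they sum to zero for each $j$. Conversely, these conditions make a measure on the $p_{ij}$ null. The null measures are therefore the multiples of one measure, with $2m+2$ atoms of alternating sign. So $\Delta_m^{\R1}$ vanishes on all of $C_U$, while $\cl{\NN^1_{\tanh}}=\cl\Rid\ne C_U$. $\square$
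\end{example}

We do not describe the closure for one hidden layer when the test functions neither have convex range nor are strip-free.

\subsection{Spaces of Measures}

\begin{proof}[Proof of Theorem \ref{thm:E}]
The mass $\mu(E)$ and the probability measure $\mu/\mu(E)$ vary independently over $X$. The first test function maps the masses onto an interval. The others are affine on the convex set of probability measures in $X$. So the test functions have convex range.

Every $v\in V$ has the form
\[
v(\mu)=c\,g_0(\mu(E))+\int_E g\,\frac{d\mu}{\mu(E)},\qquad c\in\R,\quad g\in\spn(\mathcal D\cup\{1\}).
\]
The first term is bounded. The second has the same supremum and infimum as $g$, because $X$ contains the Dirac measures. If every $g\in\spn\mathcal D$ is bounded on one side, then so is every $v\in V$. The test functions are then strip-free, and Theorem \ref{thm:A} applies with $L=1$.

Otherwise, some $g\in\spn\mathcal D$ gives a function $v(\mu)=\int g\,d\mu/\mu(E)$ with range $\R$. Together with the nonconstant bounded function $b(\mu)=g_0(\mu(E))$, it has joint range $\R\times g_0((0,\infty))$. After an affine change of $b$, this range contains $\R\times[0,1]$. The first inclusion in the statement is strict by Corollary \ref{cor:D}. The bounded members of $\cl{\NN^1_{\mathrm{ReLU}}}$ lie in $C_U$ by Proposition \ref{prop:reduce}, and they do not exhaust it by Theorem \ref{thm:B}. Finally, $\cl{\NN^2_{\tanh}}=C_U$ by Theorem \ref{thm:A}.
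\end{proof}

\end{document}
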